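\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em} \vspace{1ex}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\OOO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On Partial Sparse Recovery with Dependent Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many random measurements are needed to recover a vector made of
$r$ dense coordinates and an $m$-sparse part of length $n$, by minimizing the
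$\ell_1$-norm of the sparse part. Bandeira, Scheinberg, and Vicente proved that
Gaussian matrices have the partial restricted isometry property with constant
$\delta$ when the number of rows is of order
$\delta^{-2}(m\log(en/m)+(m+r)\log(12/\delta))$. We prove that
$r+C\delta^{-2}(m\log(en/m)+\log(2r))$ rows suffice for isotropic sub-Gaussian
rows whose dense block satisfies a variance bound and a small-ball bound. The
coefficient of $r$ is exactly one, although the sparse block may depend on the
dense block and may even be a function of it. We also prove recovery under noise
for heavier tails. In particular, $r+C(m\log(en/m)+\log^2(n+r))$ measurements
suffice for every isotropic log-concave distribution.
\end{abstract}

\begin{IEEEkeywords}
Partial sparse recovery, restricted isometry property, log-concave
distributions, volume sampling, sparse Hessian recovery.
\end{IEEEkeywords}

\section{Introduction}

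\IEEEPARstart{A}{} basic task of Compressed Sensing is to reconstruct a vector
$\bar x\in\RR^N$ with few non-zero entries from measurements $y=A\bar x$, where
$A\in\RR^{k\times N}$ and $k<N$. The usual method is to look for the solution of
least $\ell_1$-norm. Sometimes one knows in advance that $r$ of the coordinates
may all be non-zero. Then $\bar x=(\bar x_1,\bar x_2)$, where $\bar x_2\in\RR^r$
is arbitrary and $\bar x_1\in\RR^n$, $n=N-r$, has at most $m$ non-zero entries.
Splitting $A=(A_1,A_2)$ accordingly into a sparse block and a dense block, and
allowing for noise of size $\eta\geq0$, one solves
\begin{equation}\label{prog}
\min \|x_1\|_1 \quad \operatorname{s.t.}\quad \|A_1x_1+A_2x_2-y\|_2\leq\eta.
\end{equation}

The unknown $\bar x_2$ accounts for $r$ equations, so the best number of
measurements one can hope for is
\begin{equation}\label{ideal}
k \;=\; r+\OOO\big(m\log(en/m)\big).
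\end{equation}
The coefficient of $r$ matters. If half of the coordinates are dense, a bound
with $2r$ in place of $r$ promises no compression at all.

Sufficient conditions for the success of~(\ref{prog}) were given by Vaswani and
Lu~\cite{VL}, Jacques~\cite{Jac}, Friedlander et al.~\cite{FMSY}, and later by
Chen and Li~\cite{CL}. Bandeira, Scheinberg, and Vicente~\cite{BSV} introduced
the partial restricted isometry property (partial RIP) and established it for
Gaussian matrices. Their bound spends more than a hundred measurements on each
dense coordinate. When $A_1$ is sub-Gaussian and \emph{independent} of $A_2$, one
can condition on $A_2$, and~(\ref{ideal}) follows from rotation invariance in the
Gaussian case and from~\cite{RV13,KR,JLPY} more generally. We claim no novelty for
that case.

Independence of the blocks fails for most distributions of the rows. It also
fails in sparse Hessian recovery~\cite{BSV12}, one of the applications behind
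\cite{BSV}, where $A_1$ is a function of $A_2$. The methods available for rows with
dependent coordinates, namely chaining~\cite{MPT} and the small-ball
method~\cite{KM,LM,DLR}, lead to $k\geq C(r+m\log(en/m))$ with a large
constant~$C$. For rows drawn from a flat orthogonal matrix, the recent bound of
Burstein, Iosevich, and Krause~\cite{BIK} is of order $s\log(2s)\log(2eN/s)$ with
$s=m+r$. We know of no earlier proof of~(\ref{ideal}) for a general class of rows
with dependent blocks.

In this paper we remove the independence assumption. We prove the partial RIP with
$k=r+\OOO(\delta^{-2}(m\log(en/m)+\log(2r)))$ for sub-Gaussian rows, under two
conditions which involve the dense block alone (Theorem~\ref{th:rip}). For heavier
tails we prove stable recovery directly (Theorem~\ref{th:noisy}). This covers all
isotropic log-concave rows, and it gives~(\ref{ideal}) for sparse Hessian recovery
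from random points. Both results rest on Theorem~\ref{th:dist}, which says that
the squared distance from one column to the span of $r$ other columns
concentrates around $k-r$, even when $k-r$ is only logarithmic in $r$ and the
columns are dependent.

\subsection{Notation}
Throughout, $r\geq1$, $1\leq m\leq n=N-r$, and $\ell=k-r\geq1$. Our $m$ is the
quantity $s-r$ of~\cite{BSV}. We write $\sigma_m(x)_1$ for the $\ell_1$-distance
from $x$ to the $m$-sparse vectors, and $\preceq$ for the positive semidefinite
order. A random vector $X$ is \emph{isotropic} if $\EE XX^\top=I$; it need not be
centered. Given $\kappa\geq1$ and $0<\alpha\leq2$, a random variable $\xi$ is
called $\psi_\alpha$ if $\EE\exp(|\xi|^\alpha/\kappa)\leq2$. A random vector $X$ is
$\psi_\alpha$ if $\langle X,z\rangle$ is $\psi_\alpha$ for all unit vectors $z$.
The letters $C,c$ denote positive constants which depend only on $\kappa$ and
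$\alpha$ and may change from line to line.

\section{Partial sparse recovery in compressed sensing}

When $A_2$ has full column rank, let $A_2^\dagger=(A_2^\top A_2)^{-1}A_2^\top$ and
$\PPP=I-A_2A_2^\dagger$. The projection $\PPP$ has rank $\ell$, and applying it to
the measurements eliminates the dense variables.

\begin{definition}[Partial RIP \cite{BSV}]
The matrix $A=(A_1,A_2)$ has the partial RIP of order $m$ with constant at most
$\delta$ if $A_2$ has full column rank and
\[
(1-\delta)\|x\|_2^2\;\leq\;\|\PPP A_1x\|_2^2\;\leq\;(1+\delta)\|x\|_2^2
\]
for all $m$-sparse $x\in\RR^n$.
\end{definition}

It is shown in~\cite{BSV} that the partial RIP of order $2m$ with
$\delta<\sqrt2-1$ gives stable recovery by~(\ref{prog}). The result we improve is
the following one.

\begin{theorem}\label{th:bsv} \cite{BSV}
Let $0<\delta<1$ and let $A$ have independent centered Gaussian entries of
variance $1/k$. If
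\[
k>\frac{96}{3\delta^2-\delta^3}\Big(m\log\frac{en}{m}+(m+r)\log\frac{12}{\delta}\Big),
\]
then, with high probability, $A$ has the partial RIP of order $m$ with constant at
most $\delta$.
\end{theorem}

To see that~(\ref{ideal}) cannot be improved, suppose that~(\ref{prog}) with
$\eta=0$ recovers every $\bar x$ with $m$-sparse $\bar x_1$. Then $A_2$ has full
column rank, and ordinary $\ell_1$-minimization with $\PPP A_1$ recovers all
$m$-sparse vectors. For $m\geq2$, a matrix with this property has rank at least an
absolute constant times $m\log(en/m)$, see~\cite{FPRU}. Hence every such $A$
satisfies
\begin{equation}\label{lower}
k\;\geq\; r+c\,m\log(en/m).
\end{equation}

\section{Random measurements with dependent blocks}

We begin with the assumption on the dense block.

\begin{definition}[Regular Vector]
An isotropic random vector $b$ is $\kappa$-regular if, for every orthogonal
projection $P$ of rank $d\geq1$,
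\begin{equation}\label{regular}
\Var\|Pb\|_2^2\leq\kappa d
\qquad\text{and}\qquad
\PP\big(\|Pb\|_2^2\leq d/\kappa\big)\leq\kappa e^{-d/\kappa}.
\end{equation}
\end{definition}

\begin{definition}[Admissible Rows]
A random vector $X=(a,b)\in\RR^n\times\RR^r$ is admissible if it is isotropic, $b$
is $\kappa$-regular, and $\EE\langle a,x\rangle^4\leq\kappa$ for all unit vectors
$x$. The matrix $A=(A_1,A_2)$ is generated by $X$ if the $k$ rows of
$\sqrt{\ell}\,A$ are independent copies of $X$.
\end{definition}

The only relation imposed between the blocks is $\EE ab^\top=0$. We normalize by
$\sqrt\ell$ because $\PPP$ has rank $\ell$; the scaling has no effect on noiseless
recovery.

Some condition like~(\ref{regular}) is needed, even for sub-Gaussian rows. Take
$b=\sqrt2\,\beta g$, where $g$ is standard Gaussian and $\beta\in\{0,1\}$ is an
independent fair coin. About half of the rows of $A_2$ vanish, so full column rank
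requires $k\geq(2-o(1))r$.

\begin{proposition}\label{prop:ex}
Let $X=(a,b)$ be centered and isotropic.
\begin{enumerate}
\item[(i)] Suppose that $X=U\xi$, where $UU^\top=I$ and $\xi$ has independent,
centered, $\psi_2$ entries of variance one. Alternatively, suppose that
$F(X)-\EE F(X)$ is $\psi_2$ for every convex $1$-Lipschitz $F$. Then $X$ is
admissible and $\psi_2$, with a constant depending only on the given one.
\item[(ii)] If $X$ is log-concave, it is admissible and $\psi_1$ with an absolute
constant $\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The marginals of $X$ are sub-Gaussian in both cases. So is
$\Delta=\|Pb\|_2-\sqrt d$. In the first case this is~\cite[Theorem~2.1]{RV13}. In
the second it holds because $|\EE\|Pb\|_2-\sqrt d|$ is at most the standard
deviation of $\|Pb\|_2$. The identity $\|Pb\|_2^2-d=\Delta^2+2\sqrt d\,\Delta$ and
the tail bound for $\Delta$ at $-\sqrt d/2$ give~(\ref{regular}).

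(ii) The marginals are $\psi_1$ by Borell's lemma. The vector $Z=Pb$ is centered,
isotropic, and log-concave in a space of dimension $d$. Klartag and Lehec proved
that every such $Z$ has $\Var\|Z\|_2^2\leq Cd$ (the thin-shell
theorem~\cite{KLshell}) and a density bounded by $C^d$ (the slicing
theorem~\cite{KLslice}), with $C$ absolute. The density bound gives
$\PP(\|Z\|_2\leq t\sqrt d)\leq(Ct)^d$ for all $t>0$.
\end{proof}

Regularity survives the addition of one coordinate, however that coordinate
depends on the others. This is why so little is required of $a$.

\begin{lemma}\label{lem:basic}
(i) If $b$ is $\kappa$-regular, $Y=(f,b)\in\RR^{1+r}$ is isotropic, and
$\EE f^4\leq\kappa$, then $Y$ is $C$-regular.

(ii) There is $c_0=c_0(\kappa)\in(0,1)$ such that, for every $\kappa$-regular $Y$,
every unit vector $z$, and every matrix $0\preceq R\preceq I$,
\[
\EE\langle Y,z\rangle^4\leq1+\kappa,\qquad
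\EE\min\{|\langle Y,z\rangle|,1\}\geq c_0,\qquad
\PP\big(Y^\top RY\leq c_0\tr R\big)\leq e^{-c_0\tr R}.
\]
\end{lemma}

\begin{proof}
We start with (ii). The first bound is the case $d=1$ of~(\ref{regular}). By the
Paley--Zygmund inequality, $\PP(\langle Y,z\rangle^2\geq1/2)\geq c$, which gives
the second. Combining this with~(\ref{regular}), we get for a projection $P$ of
rank $d\geq1$ and for $c_0$ small enough
\[
\EE e^{-\|PY\|_2^2}\leq\min\big\{1-c,\,(1+\kappa)e^{-d/\kappa}\big\}\leq e^{-2c_0d}.
\]
The matrix $R$ is a convex combination of its spectral projections and $0$.
H\"older's inequality thus gives $\EE e^{-Y^\top RY}\leq e^{-2c_0\tr R}$, and the
third bound follows from Markov's inequality.

For (i), the marginals of $Y$ have fourth moments at most $C$. A subspace $V$ of
dimension $d$ is the orthogonal sum of $V_0=V\cap(\{0\}\times\RR^r)$ and a space
$V_1$ of dimension at most one. Hence
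$\|P_VY\|_2^2=\|P_{V_0}b\|_2^2+\|P_{V_1}Y\|_2^2$ has variance at most
$2\kappa d+C$. If $d\geq2$, then $\dim V_0\geq d/2$ and the small-ball bound is
inherited from $b$. If $d=1$, it is trivial for a large enough constant.
\end{proof}

\section{Spectral bounds implied by regularity}

We now estimate the Gram matrix of a nearly square matrix with regular rows. The
order of the smallest eigenvalue below is the one found by Rudelson and
Vershynin~\cite{RV09} for independent entries. The proof combines the small-ball
method of Koltchinskii and Mendelson~\cite{KM} with the classical leave-one-out
formula for leverage scores (see, e.g.,~\cite{Mou}).

\begin{lemma}\label{lem:edge}
Let $Y_1,Y_2,\ldots$ be independent copies of a $\kappa$-regular vector in $\RR^p$.
Let $q=p+j$ with $j\geq C\log(2p)$, and $\Gamma=\sum_{i\leq q}Y_iY_i^\top$. With
probability at least $1-e^{-cj}$,
\begin{equation}\label{edge}
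\lambda_{\min}(\Gamma)\geq c\,\frac{j^2}{q}
\qquad\text{and}\qquad
c\,\frac qj\;\leq\;1+\tr\Gamma^{-1}\;\leq\;C\,\frac qj.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ be a small constant, and set $j'=\lfloor j/2\rfloor$,
$\tau=\varepsilon j$, and $\lambda=c_0\tau j'/(2q)$. Define
\[
\Gamma'=\sum_{i\leq p+j'}Y_iY_i^\top,\qquad
R=\lambda(\Gamma'+\lambda I)^{-1},\qquad
R_i=\lambda(\Gamma'-Y_iY_i^\top+\lambda I)^{-1}\quad(i\leq p+j').
\]
Then $R\preceq R_i\preceq I$, and $R_i$ is independent of $Y_i$. By the
Sherman--Morrison formula,
\[
\sum_{i\leq p+j'}\frac{\lambda}{\lambda+Y_i^\top R_iY_i}
=\sum_{i\leq p+j'}\big(1-Y_i^\top(\Gamma'+\lambda I)^{-1}Y_i\big)=j'+\tr R.
\]
If $\tr R\geq\tau$ and $Y_i^\top R_iY_i>c_0\tr R_i$ for all $i$, the left side is
at most $q\lambda/(c_0\tau)=j'/2$, which is impossible. So $\tr R\geq\tau$ forces
some $i$ to satisfy both $\tr R_i\geq\tau$ and $Y_i^\top R_iY_i\leq c_0\tr R_i$.
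Lemma~\ref{lem:basic} gives $\PP(\tr R\geq\tau)\leq qe^{-c_0\tau}\leq e^{-cj}$.

Condition on $\Gamma'$ with $\tr R<\tau$. Let $J$ be the set of the remaining
$j-j'\geq j/2$ indices, and let $T$ be the set of unit vectors $z$ with
$z^\top\Gamma'z\leq\lambda$. We claim that $z^\top\Gamma z\geq\lambda$ on $T$ with
probability at least $1-e^{-cj}$, and we may assume that $T$ is not empty. Since
$z^\top R^{-1}z\leq2$ on $T$, independent random signs $\rho_i$ satisfy
\[
\EE\sup_{z\in T}\sum_{i\in J}\rho_i\langle Y_i,z\rangle
\leq\sqrt2\;\EE\Big\|R^{1/2}\sum_{i\in J}\rho_iY_i\Big\|_2
\leq\sqrt{2j\tr R}\leq\sqrt{2\varepsilon}\,j.
\]
The function $\min\{|t|,1\}$ is bounded and $1$-Lipschitz. Symmetrization,
contraction, and the bounded differences inequality~\cite{BLM} show that, with
probability at least $1-e^{-cj}$,
\[
\inf_{z\in T}\sum_{i\in J}\min\{|\langle Y_i,z\rangle|,1\}
\geq\frac{c_0j}{2}-2\sqrt{2\varepsilon}\,j-\frac{c_0j}{8}\geq\frac{c_0j}{4},
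\]
provided that $\varepsilon$ is small. By Cauchy--Schwarz,
$z^\top\Gamma z\geq c_0^2j/16\geq\varepsilon j\geq\lambda$ on $T$, as claimed. Thus
$\Gamma\succeq\lambda I$. It follows that $2\Gamma\succeq\Gamma'+\lambda I$, and so
$\tr\Gamma^{-1}\leq2\tau/\lambda\leq Cq/j$.

It remains to bound the trace from below. Let $q^+=q+j$ and
$\Gamma^+=\sum_{i\leq q^+}Y_iY_i^\top$. When $\Gamma^+$ is invertible, the numbers
$\pi_i=1-Y_i^\top(\Gamma^+)^{-1}Y_i$, $i\leq q^+$, are non-negative and add up to
$2j$. Call $i$ heavy if $\Gamma^+$ is invertible and $\pi_i\geq5j/q^+$. At most two
fifths of the indices are heavy. By exchangeability, the last $j$ indices are all
heavy with probability at most $(2/5)^j$.

Now condition on an invertible $\Gamma$ with $1+\tr\Gamma^{-1}\leq q^+/(25j)$. By
Markov's inequality, each of the last $j$ indices satisfies
$1+Y_i^\top\Gamma^{-1}Y_i\leq q^+/(5j)$ with probability at least $4/5$,
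independently of the others. Such an index is heavy, because
$\pi_i\geq(1+Y_i^\top\Gamma^{-1}Y_i)^{-1}$. The event on which we conditioned
therefore has probability at most $(2/5)^j/(4/5)^j=2^{-j}$.
\end{proof}

Next, let $b_1,b_2,\ldots$ be independent copies of a $\kappa$-regular vector in
$\RR^r$, and put
\begin{equation}\label{GD}
G_j=\sum_{i\leq r+j}b_ib_i^\top,\qquad D_j=\frac{j!}{(r+j)!}\det G_j\qquad(j\geq0).
\end{equation}
We will use $D_0$ as a probability density. The following lemma shows that this
change of measure costs only a power of $r$.

\begin{lemma}\label{lem:det}
One has $\EE D_0=1$ and $\EE D_0^2\leq(er)^\kappa$. If $C\log(2r)\leq u\leq\ell$,
then $\PP(D_\ell<e^{-u})\leq e^{-cu}$.
\end{lemma}

\begin{proof}
For $i\leq r$, let $P_i$ be an orthogonal projection of rank $d_i=r-i+1$ which
annihilates $b_1,\ldots,b_{i-1}$ and depends only on these vectors. Put
$Z_i=\|P_ib_i\|_2^2/d_i$. Then $D_0=Z_1\cdots Z_r$, both sides being zero if the
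vectors are linearly dependent. Given the earlier vectors, $Z_i$ has mean one and
variance at most $\kappa/d_i$. This proves the first two statements.

Let $d=\min\{r,\lfloor\varepsilon u\rfloor\}$ for a small constant $\varepsilon$,
and let $W=Z_1\cdots Z_{r-d}$. The polynomial $1-(z-1)+\kappa(z-1)^2$ is
non-negative, and it is at least $1/z$ for $z>1/\kappa$. Hence the conditional
mean of $Z_i^{-1}\mathbf 1\{Z_i>1/\kappa\}$ is at most $1+\kappa^2/d_i$. By
Markov's inequality and~(\ref{regular}),
\[
\PP(W\leq e^{-u/2})\leq(er)^{\kappa^2}e^{-u/2}+\sum_{d<i\leq r}\kappa e^{-i/\kappa}
\leq Ce^{-cu}.
\]
The variable $W$ is $d!/r!$ times the Gram determinant of $b_1,\ldots,b_{r-d}$. Let
$\overline W$ be the average of this quantity over all subsets of $r-d$ of the
first $k=r+\ell$ vectors. If $\overline W<e^{-u/2}/2$, at least half of the terms
are below $e^{-u/2}$. By Markov's inequality, this has probability at most
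$2Ce^{-cu}$.

Let $E_d(G)$ denote the $d$-th elementary symmetric function of the eigenvalues of
$G$. For invertible $G_\ell$ we have
$E_{r-d}(G_\ell)=\det G_\ell\cdot E_d(G_\ell^{-1})\leq\det G_\ell\cdot(\tr G_\ell^{-1})^d/d!$.
Using the Cauchy--Binet formula, $d\leq\ell$, and $r!/(r-d)!\geq(r/e)^d$, we get
\[
\overline W=\frac{d!}{r!}\binom{k}{r-d}^{-1}E_{r-d}(G_\ell)
\leq D_\ell\,(\tr G_\ell^{-1})^d\,\frac{(r-d)!}{r!}\,\frac{(\ell+d)!}{\ell!}
\leq D_\ell\Big(\frac{2e\ell}{r}\tr G_\ell^{-1}\Big)^d.
\]
With probability at least $1-e^{-c\ell}$ we have $\tr G_\ell^{-1}\leq Cr/\ell$.
Indeed, this follows from the trace bound in~(\ref{edge}) if $\ell\leq r$, and from
the eigenvalue bound if $\ell>r$. Then
$\overline W\leq C^dD_\ell\leq e^{u/4}D_\ell$ for $\varepsilon$ small enough.
Outside the two exceptional events, $D_\ell\geq e^{-3u/4}/2\geq e^{-u}$.
\end{proof}

\section{Distance to the range of the dense block}

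Let $Y_i=(f_i,b_i)$, $i\geq1$, be independent copies of $Y=(f,b)\in\RR^{1+r}$. For
$j\geq1$ define
\begin{equation}\label{HS}
H_j=\sum_{i\leq r+j}Y_iY_i^\top,\qquad
S_j=\min_{z\in\RR^r}\sum_{i\leq r+j}\big(f_i+\langle b_i,z\rangle\big)^2.
\end{equation}
If $A$ is generated by $(a,b)$ and $f=\langle a,x\rangle$, then
$\|\PPP A_1x\|_2^2=S_\ell/\ell$. For Gaussian rows, $S_\ell$ is a chi-squared
variable with $\ell$ degrees of freedom. The next theorem gives comparable tail
bounds without any independence between $f$ and $b$.

\begin{theorem}\label{th:dist}
Let $(f,b)$ be isotropic, with $b$ $\kappa$-regular and $\EE f^4\leq\kappa$, and let
$0<\delta<1$.
\begin{enumerate}
\item[(i)] If $\delta^2\ell\geq C\log(2r)$, then
$\PP(S_\ell\leq(1-\delta)\ell)\leq e^{-c\delta^2\ell}$.
\item[(ii)] If $f$ and $b$ are also $\psi_\alpha$ and
$\gamma=\min\{\delta^2\ell,\delta\ell^{\alpha/2}\}\geq C\log(2r)$, then
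$\PP(S_\ell\geq(1+\delta)\ell)\leq e^{-c\gamma}$.
\end{enumerate}
\end{theorem}

The proof passes to the measure known as volume sampling. This measure, its
description as $r$ reweighted rows followed by independent rows, and the
unbiasedness identities obtained by deleting rows are taken from the work of
Derezi\'nski, Warmuth, and Hsu~\cite{DW,DWH}. To turn unbiasedness into
concentration, we read each step of the sequence $S_j/j$ in both directions.
Deleting a row cancels the linear term of a Taylor expansion, and adding the row
back controls the remainder.

\begin{proof}
We treat both parts together. In part (i) we set $\alpha=2$ in all formulas, so
that $\gamma=\delta^2\ell$, but we make no tail assumption. In both parts
$\ell\geq\ell^{\alpha/2}\geq\gamma\geq C\log(2r)$. By Lemma~\ref{lem:basic}, $Y$ is
$C$-regular. Put $M_j=S_j/j$, and recall~(\ref{GD}).

\emph{Step 1: change of measure.} Define a probability measure on the infinite
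sequence of rows by $d\QQ=D_0\,d\PP$. Under $\QQ$, each $Y_{r+j}$ with $j\geq1$
keeps its law and is independent of the earlier rows. By Cauchy--Binet, $D_j$ is
the average of $D_0$ over the permutations of the first $r+j$ rows. Therefore
\begin{equation}\label{sym}
\EE_\QQ F=\EE[D_jF]\quad\text{if $F\geq0$ is symmetric in the first $r+j$ rows.}
\end{equation}
The identity $\det H_j=S_j\det G_j$ holds also when $G_j$ is singular. It gives
\[
D_jM_j=\frac{(j-1)!}{(r+j)!}\det H_j,
\]
which, again by Cauchy--Binet, is the average of $D_1M_1$ over the permutations of
the first $r+j$ rows. Let $F\geq0$ be bounded and symmetric in these rows. For
$1\leq i\leq j$ we obtain $\EE_\QQ[FM_i]=\EE[FD_iM_i]=\EE[FD_1M_1]$, which is finite
and does not depend on $i$. Consequently,
\begin{equation}\label{mart}
\EE_\QQ\big[\varphi(M_j)(M_{j-1}-M_j)\big]=0
\end{equation}
for every bounded measurable $\varphi$ and $j\geq2$. By the law of large numbers
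$H_j/j\to I$, so $M_j\to1$ almost surely under $\PP$ and hence under $\QQ$.

\emph{Step 2: adding one row.} Fix $j>\ell$. Let $\GGG_j$ be the event that
\[
\lambda_{\min}(H_{j-1})\geq c_1\frac{j^2}{r+j}
\qquad\text{and}\qquad
1+K_j\geq c_1\frac{r+j}{j},
\quad\text{where }K_j=b_{r+j}^\top G_{j-1}^{-1}b_{r+j}.
\]
We claim that $\PP(\GGG_j^c)\leq e^{-cj}$ for a small constant $c_1$. By
Lemma~\ref{lem:edge} we may assume that $H_{j-1}$ and $G_{j-1}$
satisfy~(\ref{edge}), with $j-2$ and $j-1$ in place of $j$. This gives the first
inequality. If $\tr G_{j-1}^{-1}\leq1$, the second holds because
$1+K_j\geq(1+\tr G_{j-1}^{-1})/2$. Otherwise $\tr G_{j-1}^{-1}\geq c(r+j)/j$, so
$R=\lambda_{\min}(G_{j-1})G_{j-1}^{-1}\preceq I$ has trace at least $cj$.
Lemma~\ref{lem:basic} then gives $K_j\geq c_0\tr G_{j-1}^{-1}$ with conditional
probability at least $1-e^{-cj}$, and the claim follows. By Cauchy--Schwarz and
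Lemma~\ref{lem:det},
\begin{equation}\label{bad}
\QQ(\GGG_j^c)\leq(er)^{\kappa/2}\,\PP(\GGG_j^c)^{1/2}\leq e^{-cj}.
\end{equation}

Let $z$ be the minimizer of least norm in the definition of $S_{j-1}$. Put
$v=(1,z)$ and $g_j=\langle Y_{r+j},v\rangle/\|v\|_2$. Under $\QQ$, given the earlier
rows, $g_j$ is a marginal of $Y$ in a fixed unit direction. On $\GGG_j$,
\[
S_j=\min_{w\in\RR^r}\Big\{S_{j-1}+w^\top G_{j-1}w
+\big(\langle Y_{r+j},v\rangle+\langle b_{r+j},w\rangle\big)^2\Big\}
=S_{j-1}+\frac{\|v\|_2^2\,g_j^2}{1+K_j},
\]
while $S_{j-1}=v^\top H_{j-1}v\geq\lambda_{\min}(H_{j-1})\|v\|_2^2>0$. The factors
$r+j$ in the definition of $\GGG_j$ cancel, and we find that on $\GGG_j$
\begin{equation}\label{incr}
M_j=M_{j-1}\Big(1-\frac1j\Big)(1+\zeta_j),\qquad 0\leq\zeta_j\leq\frac{g_j^2}{c_1^2\,j}.
\end{equation}

\emph{Step 3: a test function.} Let $\theta=\varepsilon\gamma/\delta$, where
$\varepsilon$ is a small constant. The constants in this step do not depend on
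$\varepsilon$ once it is small enough. Since $\gamma$ is large, we have
\begin{equation}\label{theta}
2\leq\theta\leq\varepsilon\ell^{\alpha/2},\qquad \theta^2/\ell\leq\varepsilon^2\gamma.
\end{equation}
For $t\geq0$ define
\[
\Phi(t)=\frac{(1-\delta)^\theta}{(1-\delta)^\theta+t^\theta}\quad\text{in part (i)},
\qquad
\Phi(t)=\frac{t^\theta}{(1+\delta)^\theta+t^\theta}\quad\text{in part (ii)}.
\]
In both cases $\Phi$ is monotone, $0\leq\Phi\leq1$, $\Phi'$ is bounded, and
$t\Phi'=\mp\theta\Phi(1-\Phi)$. Hence
\begin{equation}\label{phi}
|t\Phi'(t)|\leq\theta\Phi(t),\qquad
|t^2\Phi''(t)|\leq2\theta^2\Phi(t),\qquad
\Phi(1)\leq e^{-\theta\delta/2}.
\end{equation}
Set $\phi_j=\EE_\QQ\Phi(M_j)$, $\Phi_j^*=\max\{\Phi(M_{j-1}),\Phi(M_j)\}$, and
\[
\Delta_j=\Phi(M_{j-1})-\Phi(M_j)-\Phi'(M_j)(M_{j-1}-M_j).
\]
By~(\ref{mart}), $\phi_{j-1}-\phi_j=\EE_\QQ\Delta_j$. Since $S_{j-1}\leq S_j$, we
have $|M_{j-1}-M_j|\leq M_j$, and so, for every outcome,
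\begin{equation}\label{crude}
|\Delta_j|\leq(1+\theta)\Phi_j^*\leq2\theta.
\end{equation}
On $\GGG_j$ we also have
\begin{equation}\label{fine}
|\Delta_j|\leq4\theta^2(\zeta_j+1/j)^2\,\Phi_j^*.
\end{equation}
For $\zeta_j>1$ this follows from~(\ref{crude}). For $\zeta_j\leq1$ it follows from
Taylor's theorem and~(\ref{phi}), as $M_j\geq M_{j-1}/2$ and
$|M_j-M_{j-1}|\leq(\zeta_j+1/j)M_{j-1}$.

In part (i), $\Phi$ is decreasing and $M_j\geq(1-1/j)M_{j-1}$. As $\theta\leq j$,
the first bound in~(\ref{phi}) gives
$\Phi_j^*\leq(1-1/j)^{-\theta}\Phi(M_{j-1})\leq4\Phi(M_{j-1})$. So on $\GGG_j$,
\[
|\Delta_j|\leq C\theta^2j^{-2}(1+g_j^4)\,\Phi(M_{j-1}).
\]
The conditional mean of $1+g_j^4$ given the earlier rows is at most $C$.

In part (ii), $\Phi$ is increasing and
$\Phi_j^*\leq e^{\theta\zeta_j}\Phi(M_{j-1})$ on $\GGG_j$. Since $f$ and $b$ are
$\psi_\alpha$, the conditional mean of $\exp(|g_j|^\alpha/(4\kappa))$ is at most
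$4$. In particular, $\QQ(g_j^2>j)\leq4e^{-cj^{\alpha/2}}$. When $g_j^2\leq j$,
(\ref{incr}) and~(\ref{theta}) give
\[
\theta\zeta_j\leq c_1^{-2}\theta j^{-\alpha/2}|g_j|^\alpha\leq|g_j|^\alpha/(8\kappa)
\]
for small $\varepsilon$. So on $\GGG_j\cap\{g_j^2\leq j\}$,
\[
|\Delta_j|\leq C\theta^2j^{-2}(1+g_j^4)\,e^{|g_j|^\alpha/(8\kappa)}\,\Phi(M_{j-1}).
\]
The factor involving $g_j$ again has conditional mean at most $C$.

We use~(\ref{crude}) and~(\ref{bad}) on the exceptional events. In both parts we
arrive at
\begin{equation}\label{rec}
\phi_{j-1}\leq\phi_j+C_1\frac{\theta^2}{j^2}\,\phi_{j-1}+C\theta e^{-cj^{\alpha/2}}
\qquad(j>\ell).
\end{equation}

\emph{Step 4: conclusion.} For small $\varepsilon$ we have
$C_1\theta^2/j^2\leq1/2$, and~(\ref{rec}) gives
$\phi_{j-1}\leq e^{2C_1\theta^2/j^2}(\phi_j+C\theta e^{-cj^{\alpha/2}})$. By bounded
convergence, $\phi_j\to\Phi(1)$. Iterating, and using~(\ref{theta})
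and~(\ref{phi}), we get
\[
\phi_\ell\leq e^{2C_1\theta^2/\ell}\Big(\Phi(1)+C\sum_{j>\ell}je^{-cj^{\alpha/2}}\Big)
\leq e^{2C_1\varepsilon^2\gamma}\big(e^{-\varepsilon\gamma/2}+Ce^{-c\gamma}\big)
\leq Ce^{-\varepsilon\gamma/4},
\]
once $\varepsilon$ is fixed small enough. Let $\mathcal E$ be the event in the
statement. On $\mathcal E$ we have $\Phi(M_\ell)\geq1/2$, so
$\QQ(\mathcal E)\leq2\phi_\ell$. The event is symmetric in the first $r+\ell$ rows.
Thus~(\ref{sym}) and Lemma~\ref{lem:det} with $u=\varepsilon\gamma/8$ yield
\[
\PP(\mathcal E)\leq e^u\,\EE[D_\ell\mathbf 1_{\mathcal E}]+\PP(D_\ell<e^{-u})
\leq2e^u\phi_\ell+e^{-cu}\leq e^{-c\gamma},
\]
which completes the proof.
\end{proof}

\section{Partial compressibility recovery with noisy measurements}

Part (i) of Theorem~\ref{th:dist} needs only four moments, and for recovery it is
enough to apply part (ii) to single columns. We pass from finitely many vectors
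to all vectors by Maurey's sampling argument, as done by Oliveira~\cite{Oli} and
by Lecu\'e and Mendelson~\cite{LM}.

\begin{theorem}\label{th:noisy}
Let $A$ be generated by an admissible vector $(a,b)$. Suppose that $b$ and each
coordinate of $a$ are $\psi_\alpha$, and that
\begin{equation}\label{count2}
k\;\geq\;r+C\Big(m\log\frac{en}{m}+(\log N)^{2/\alpha}\Big).
\end{equation}
Then the following holds with probability at least $1-\exp(-c(k-r)^{\alpha/2})$.
For every $\bar x\in\RR^N$ and every $y$ with $\|y-A\bar x\|_2\leq\eta$, each
solution $x^*$ of~(\ref{prog}) satisfies
\[
\|x_1^*-\bar x_1\|_2\leq6\eta+\frac{\sigma_m(\bar x_1)_1}{\sqrt m},\qquad
\|x_2^*-\bar x_2\|_2\leq C\sqrt{\frac{k}{k-r}}
\Big(\eta+\frac{\sigma_m(\bar x_1)_1}{\sqrt m}\Big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:edge}, with probability at least $1-e^{-c\ell}$ the matrix $A_2$
has full column rank and $\|A_2^\dagger\|_2\leq C\sqrt{k/\ell}$. On this event put
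$B=\PPP A_1$ and $L=A_2^\dagger A_1$.

Fix a unit vector $x\in\RR^n$ and take $f=\langle a,x\rangle$ in~(\ref{HS}). The
minimizer for $S_\ell$ is $-Lx$, so
$\ell\|Bx\|_2^2=S_\ell\geq\lambda_{\min}(H_\ell)\|Lx\|_2^2$. By
Theorem~\ref{th:dist}(i) and Lemmas~\ref{lem:basic} and~\ref{lem:edge}, outside an
event of probability $e^{-c\ell}$ we have both $\|Bx\|_2^2\geq1/2$ and
$\|Bx\|_2^2\geq2c_2(\ell/k)\|Lx\|_2^2$, for a constant $c_2$. The quadratic form
\[
\Psi(x)=\|Bx\|_2^2-\frac14\|x\|_2^2-c_2\frac\ell k\|Lx\|_2^2
\]
is then non-negative at $x$.

Let $t=128m+1$. The number of sums of $t$ signed coordinate vectors is at most
$\binom{2n+t-1}{t}\leq\exp(Cm\log(en/m))$. By~(\ref{count2}) and a union bound,
$\Psi$ is non-negative at all of them, except with probability $e^{-c\ell}$.
Theorem~\ref{th:dist}(ii) with $\delta=1/2$ shows that
$\Psi(e_i)\leq\|Be_i\|_2^2\leq2$ for all coordinate vectors $e_i$, except with
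probability $n\exp(-c\ell^{\alpha/2})$. By~(\ref{count2}), all these events hold
together with the stated probability. We assume them from now on.

Given $x$ with $\|x\|_1=1$, let $\xi_1,\ldots,\xi_t$ be independent vectors equal to
$\operatorname{sign}(x_i)e_i$ with probability $|x_i|$. Then
\[
0\leq\EE_\xi\Psi(\xi_1+\cdots+\xi_t)=t(t-1)\Psi(x)+t\sum_i|x_i|\Psi(e_i)
\leq t(t-1)\Psi(x)+2t.
\]
By homogeneity, every $x\in\RR^n$ satisfies
\begin{equation}\label{transfer}
\frac14\|x\|_2^2+c_2\frac\ell k\|Lx\|_2^2\leq\|Bx\|_2^2+\frac{\|x\|_1^2}{64m}.
\end{equation}

Let $h=x^*-\bar x$ and $\sigma=\sigma_m(\bar x_1)_1$. Feasibility gives
$\|Bh_1\|_2\leq\|Ah\|_2\leq2\eta$. Let $T$ index the $m$ largest entries of
$\bar x_1$ in absolute value. From $\|x_1^*\|_1\leq\|\bar x_1\|_1$ we get
$\|(h_1)_{T^c}\|_1\leq\|(h_1)_T\|_1+2\sigma$, and hence
$\|h_1\|_1^2\leq8m\|h_1\|_2^2+8\sigma^2$. Substituting in~(\ref{transfer}),
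\[
\frac18\|h_1\|_2^2+c_2\frac\ell k\|Lh_1\|_2^2\leq4\eta^2+\frac{\sigma^2}{8m}.
\]
This gives the first bound. The second follows from $h_2=A_2^\dagger Ah-Lh_1$.
\end{proof}

The corresponding estimate for the dense part in~\cite{BSV} contains the factor
$\|A_1\|_2$, which grows with $N$. No such factor appears here.
Proposition~\ref{prop:ex}(ii) gives the following special case.

\begin{corollary}
There is an absolute constant $C$ such that the conclusion of
Theorem~\ref{th:noisy} holds, with $\alpha=1$, for every centered isotropic
log-concave distribution of the rows whenever
$k\geq r+C(m\log(en/m)+\log^2N)$.
\end{corollary}

We turn to sparse Hessian recovery. For $u\in[-1,1]^d$, let $b(u)=(1,\sqrt3\,u)$,
and let $a(u)$ list the $n=d(d+1)/2$ functions $3u_iu_j$, $i<j$, and
$\sqrt5\,(3u_i^2-1)/2$. Together they form an orthonormal basis of the quadratic
polynomials for the uniform distribution. The coefficients $\bar x_1$ of a
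quadratic are $m$-sparse exactly when its Hessian has at most $m$ non-zero entries
on and above the diagonal. The bound of~\cite{BSV12} for this problem is $m+d$
times a polylogarithmic factor.

\begin{corollary}
Draw $k\geq d+1+Cm\log(en/m)$ independent uniform points in $[-1,1]^d$, where $C$
is absolute. With probability at least $1-e^{-c(k-d-1)}$, problem~(\ref{prog})
with $\eta=0$ recovers every quadratic with $m$-sparse $\bar x_1$ from its values
at these points.
\end{corollary}

\begin{proof}
The vector $\sqrt3\,u$ is regular by Proposition~\ref{prop:ex}(i), so $b(u)$ is
regular by Lemma~\ref{lem:basic}(i). It is also $\psi_2$, and the coordinates of
$a(u)$ are bounded by $3$. The $L^4$ and $L^2$ norms of a quadratic polynomial on
a convex body are equivalent up to an absolute constant~\cite{CW}, so
$(a(u),b(u))$ is admissible. Apply Theorem~\ref{th:noisy} with $\alpha=2$ and
$r=d+1$, noting that $\log N\leq C\log(en)\leq Cm\log(en/m)$.
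\end{proof}

\section{Matrices with Partial RIP}

For sub-Gaussian rows both tails in Theorem~\ref{th:dist} are strong enough for a
union bound over all supports. This gives our improvement of
Theorem~\ref{th:bsv}.

\begin{theorem}\label{th:rip}
Let $0<\delta<1$ and let $A$ be generated by an admissible $\psi_2$ vector. If
\begin{equation}\label{count1}
k\;\geq\;r+\frac{C}{\delta^2}\Big(m\log\frac{en}{m}+\log(2r)\Big),
\end{equation}
then, with probability at least $1-e^{-c\delta^2(k-r)}$, the matrix $A$ has the
partial RIP of order $m$ with constant at most $\delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:edge}, $A_2$ has full column rank except with probability
$e^{-c\ell}$. We now use the usual covering argument (see~\cite{BDDW}). For each
support of size $m$, take a $1/4$-net with at most $9^m$ points of the unit sphere
on that support. The norm of a symmetric $m\times m$ matrix is at most twice the
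largest absolute value of its quadratic form on such a net. It is therefore enough
to have $|\|\PPP A_1x\|_2^2-1|\leq\delta/2$ at every net point $x$. By
Theorem~\ref{th:dist} with $f=\langle a,x\rangle$ and $\alpha=2$, this fails at a
given point with probability at most $2e^{-c\delta^2\ell}$. There are at most
$(9en/m)^m$ points, and the result follows from~(\ref{count1}).
\end{proof}

The contribution of the dense coordinates thus drops from order
$\delta^{-2}r\log(12/\delta)$ in Theorem~\ref{th:bsv} to $r+C\delta^{-2}\log(2r)$.
If the rows are normalized by $\sqrt k$, as in~\cite{BSV}, then
$\|\PPP A_1x\|_2^2$ is multiplied by $1-r/k$. Applying the theorem with $\delta/2$
shows that it remains true for that normalization when the leading term $r$
in~(\ref{count1}) is replaced by $2r/\delta$.

\section{Concluding Remarks}

A dense coordinate costs one measurement even when the two blocks of the
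measurement matrix are dependent. Suppose that $r$ is at most a fixed power of $n$
and $m\geq2$. Then~(\ref{lower}) shows that the excess $k-r$ in our recovery
results has the optimal order for admissible sub-Gaussian rows and for sparse
Hessian recovery. For log-concave rows it has the optimal order whenever
$m\log(en/m)\geq\log^2N$.

We have not computed the constants, and we do not know whether the additive terms
$\log(2r)$ and $\log^2N$ can be removed. Our results do not apply to a dense block
made of an arbitrary set of Fourier columns, since such a block need not be
regular.

\end{document}
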